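# Peeling a point cloud with balls: the limit of the α-convex hull depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Take the $r$-convex hull of a random sample, delete the sample points on its boundary, and repeat. Pateiro-López and Rodríguez-Casal suggested this procedure for ordering data with non-convex support. We find the almost sure uniform limit of the resulting depth in every dimension $d\ge2$. For a fixed radius and an arbitrary $r$-convex support, the limit is the arrival time of a curvature flow which acts only where a ball of radius $r$ has access. We prove existence and uniqueness for this flow and show that it is nonlocal. For radii $r_n\to0$ with $nr_n^d/\log n\to\infty$, the curvature disappears, and the limit is the distance to the boundary weighted by the power $2/(d+1)$ of the density. When $nr_n^d$ is of order $\log n$, the support is replaced by an explicit level set of the density.

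**Keywords:** α-convex hull; Set estimation; Data depth; Hull peeling; Viscosity solution; Eikonal equation.

**AMS subject classifications:** Primary 60D05; secondary 62G20, 35D40.

## 1 Introduction

A classical way of ordering a multivariate sample is to remove the vertices of its convex hull repeatedly, see Barnett [2]. Dalal [10] showed that $n$ uniform points in a ball have of the order of $n^{2/(d+1)}$ layers. Calder and Smart [5] proved that, for a positive continuous density on a convex domain, the layers follow the flow by the power $1/(d+1)$ of the Gauss curvature. The first layers are studied in [6], a peeling associated with strongly convex hulls in [14], and planar Pareto peeling in [3].

Convex layers ignore holes and do not separate clusters. In set estimation the usual remedy is the $r$-convex hull, in which balls of radius $r$ take the place of half-spaces, see [9, 17]. For smooth planar supports and $nr_n^2/\log n\to\infty$, Pateiro-López and Rodríguez-Casal [16] proved that the $r_n$-convex hull misses an expected area $O(r_n^{-1/3}n^{-2/3})$ and has $O(r_n^{-1/3}n^{1/3})$ extreme points on average. They also suggested removing these extreme points to obtain a depth for non-convex data. To our knowledge, it has not been determined what this depth estimates.

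We answer this question for fixed radii and for radii tending to zero, down to the scale $(\log n/n)^{1/d}$, with no smoothness assumption on the support. The theorem of Calder and Smart, for an ellipsoid, supplies the local speed of the peeling. Two further difficulties arise. First, a ball that fits against a layer locally may be blocked by a distant part of the cloud, so the limit need not solve a local equation. Second, for small radii the local estimates are too weak for a union bound over the support, and a percolation argument is needed.

Section 2 defines the depth and the limit equation. Section 3 states the results, and Section 4 contains the proofs.

## 2 The depth, the limit equation and general tools

### *2.1 The depth*

Let $d\ge2$ and $\beta=2/(d+1)$. We write $B(x,r)$ and $\mathring B(x,r)$ for the closed and open balls, $\mu$ for Lebesgue measure, and $\omega_d=\mu(B(0,1))$. The $r$-convex hull $C_r(A)$ is the complement of the union of the open $r$-balls that miss $A$. The set $A$ is $r$-convex if $C_r(A)=A$.

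A point of a finite set $X$ is *extreme* if it lies on the boundary of an open $r$-ball that misses $X$, that is, on $\partial C_r(X)$. Put $X^{(0)}=X$, and obtain $X^{(k+1)}$ from $X^{(k)}$ by deleting its extreme points. The nonempty sets $X^{(k)}\setminus X^{(k+1)}$ are the *layers*. The *depth* of $x\in\mathbb R^d$ is
$$D_r(x;X)=\min\{k\ge0:\ x\in\overline B\text{ for some open $r$-ball }B\text{ with }B\cap X^{(k)}=\emptyset\}.$$
Thus $X^{(k)}=\{x\in X: D_r(x;X)\ge k\}$, and $\{D_r(\cdot\,;X)>k\}$ is the interior of $C_r(X^{(k)})$.

Throughout, $S$ is a compact set with nonempty interior $\Omega$. The density $f$ vanishes off $S$, is continuous on $S$ and is positive on $\Omega$. Let $\mathcal X_n$ consist of the first $n$ terms of an independent sequence with density $f$. For deterministic radii $r_n>0$ put
$$D_n=D_{r_n}(\cdot\,;\mathcal X_n),\qquad N_n=\gamma\, r_n^{1-\beta}n^{\beta},$$
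where $\gamma=\gamma(d)>0$ is the constant in (3) below. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. The letter $C$ denotes constants independent of $n$.

### *2.2 The limit equation*

Fix $r>0$. Let $\phi$ be $C^2$ near $x$, with $\nabla\phi(x)=p\neq0$, and put $e=p/|p|$. Let $K$ be the restriction of the form $-\nabla^2\phi(x)/|p|$ to $e^\perp$. Its eigenvalues $\kappa_1,\dots,\kappa_{d-1}$ are the principal curvatures of $\{\phi\ge\phi(x)\}$. Define
$$F[\phi](x)=F(p,\nabla^2\phi(x))=|p|^{d+1}\prod_{i=1}^{d-1}(1+r\kappa_i)_+ ,$$
and $F(0,A)=0$. Then $F(p,A)$ is continuous, nonincreasing in $A$, and homogeneous of degree $d+1$ in $(p,A)$. The limit problem is
$$F[u]=f^2\ \text{ in }\Omega,\qquad u=0\ \text{ off }\Omega, \tag{1}$$
understood as follows.

**Definition 1.** A *supersolution* is a bounded lower semicontinuous $w:\mathbb R^d\to[0,\infty)$ such that:

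- **(S1)** every $x$ lies in a closed $r$-ball on which $w\le w(x)$;
- **(S2)** $F[\phi](x)\ge f(x)^2$ whenever $\phi$ is $C^2$ and $w-\phi$ has a local minimum at $x\in\Omega$.

A *subsolution* is a bounded upper semicontinuous $u:\mathbb R^d\to[0,\infty)$, zero off $\Omega$, such that $F[\phi](x)\le f(x)^2$ whenever $\phi$ is $C^2$, $u-\phi$ has a local maximum at $x\in\Omega$, $\nabla\phi(x)\ne0$, and
$$u<u(x)\quad\text{on } B(x-re,r)\setminus\{x\}. \tag{2}$$
A *solution* is a function that is both.

Condition (2) says that the tangent ball is not blocked. A related restriction, with half-spaces, appears in the model of Ishii and Mikami [12] for the wearing of a non-convex stone.

We shall use the following observation several times.

**(T)** Suppose that $w-\phi$ has a local minimum at $x$, that $\nabla\phi(x)\ne0$, and that $w\le w(x)$ on a closed $r$-ball containing $x$. Then $\phi\le\phi(x)$ on that ball near $x$. Hence the ball is $B(x-re,r)$, and $I+rK\ge0$.

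### *2.3 Tools: comparison of depths and convex peeling*

**Lemma 1.** *Write $D=D_r(\cdot\,;X)$.*

*(a) If $D(x)\ge1$ and $B$ is an open $r$-ball with $x\in\overline B$, then some $y\in X\cap B$ has $D(y)\ge D(x)-1$.*

*(b) For every $x$ there is an open $r$-ball $B$ with $x\in\overline B$ such that $D\le D(x)$ on $\overline B$ and $D\le D(x)-1$ on $X\cap B$.*

*(c) $D_r(x;X)$ is nondecreasing in $X$ and in $r$.*

*(d) If $x\in G$, then $D(x)\ge\min_G D+D_r(x;X\cap G)$.*

*(e) Let $G$ be a closed ball, $X\cap G\subset Y$, and $D_r(\cdot\,;Y)>J$ on $\partial G$. Then $D(x)\le D_r(x;Y)$ for all $x\in G$ with $D_r(x;Y)\le J$.*

*(f) If $\mathring B(a,r)$ misses $X^{(k)}$, then $B(a,s)$ misses $X^{(k+j)}$, where $j=\#(X\cap B(a,s))$.*

*Proof.* Parts (a) and (b) restate the definition. Part (c) follows by induction on the layers. For (d), put $k=\min_GD$. Then $X^{(k)}\supset X\cap G$ and $D(x)=k+D_r(x;X^{(k)})$.

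For (e), use induction on $j=D_r(x;Y)$. The closed ball given by (b) for $Y$ misses $\partial G$, so it lies in $G$. The points of $X$ in its interior have $Y$-depth, and hence $X$-depth, at most $j-1$. So $D(x)\le j$.

For (f), note that at each step from the $k$th on, a remaining point nearest to $a$ is extreme. ∎

Replacing balls by open half-spaces gives the convex peeling depth $h(x;X)$. It satisfies (a) and (b), and in (b) we may take $x$ on the bounding hyperplane. This is the dynamic programming principle of [5].

For an open ellipsoid $E=L(\mathring B(0,1))$, with $L$ affine, and for $b>0$, define
$$v_{E,b}(Lx)=(b|\det L|)^\beta\,\tfrac{d+1}{2d}\big(1-|x|^{2d/(d+1)}\big)_+ .$$
Theorem 1.2 of [5] for the unit ball, together with affine invariance, gives a constant $\gamma>0$, depending only on $d$, with the following property. If $Y_n$ is a Poisson process of intensity $nb$ on $E$, then for every $\varepsilon>0$
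$$\sup_{\mathbb R^d}\Big|\frac{h(\cdot\,;Y_n)}{\gamma n^\beta}-v_{E,b}\Big|\le\varepsilon\quad\text{w.o.p.} \tag{3}$$
In $E$, away from its centre, $|\nabla v_{E,b}|^{d+1}\det Q=b^2$, where $Q$ is the second fundamental form of the level set.

We also use Bronshtein's theorem [4]: the compact convex subsets of a fixed ball have an $\varepsilon$-net, for the Hausdorff distance, with at most $\exp(C\varepsilon^{-(d-1)/2})$ elements.

## 3 Main results

The first theorem treats radii that stay positive. The support may be disconnected and may have holes and cusps.

**Theorem 1.** *Let $S$ be $\alpha$-convex, $r_n\le\alpha$ and $r_n\to r>0$. Then (1) has a unique solution $u$, and $u$ is the smallest supersolution. For every $\varepsilon>0$,*
$$\sup_{\mathbb R^d}|D_n/N_n-u|\le\varepsilon\quad\text{w.o.p.}$$
*In particular, $D_n/N_n\to u$ uniformly, almost surely.*

**Remark 1.** Where they are smooth and not blocked, the level sets of $u$ move inwards with speed $f^{-\beta}\prod_i(1+r\kappa_i)^{1/(d+1)}$. Unlike in convex peeling, flat and moderately concave parts move too.

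The next theorem shows that condition (2) cannot be dropped.

**Theorem 2.** *There is an $\alpha$-convex set in the plane for which, with the uniform density and $r=\alpha$, the limit $u$ is not a viscosity solution of $F[u]=f^2$ in the usual local sense.*

For vanishing radii no shape restriction is needed. For $\tau\ge0$ let $\Omega_\tau=\{x\in\Omega:f(x)>\tau\}$ and
$$u_\tau(x)=\inf\Big\{\int_\Gamma f^{\beta}\,ds:\ \Gamma\text{ a polygonal path from $x$ to }\mathbb R^d\setminus\Omega_\tau\Big\}.$$

**Theorem 3.** *Suppose that $r_n\to0$ and*
$$\frac{\log n}{\omega_d\,nr_n^d}\longrightarrow\tau\in[0,\infty).$$
*Suppose that $\tau$ is not the value of $f$ at a local minimum in $\Omega$. Then $D_n/N_n\to u_\tau$ uniformly on $\mathbb R^d$, almost surely.*

**Remark 2.** The last hypothesis always holds for $\tau=0$, which in the plane is exactly the condition $nr_n^2/\log n\to\infty$ of [16]. The function $u_0$ is one of the eikonal depths introduced by Molina-Fructuoso and Murray [15] through optimal control. Peeling estimates it without any estimate of the density or of the boundary.

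**Remark 3.** The scale $nr_n^d\asymp\log n$ is a sharp threshold. For the uniform density, the limit is $\mu(S)^{-\beta}\operatorname{dist}(\cdot,S^c)$ if $\tau<1/\mu(S)$, and it is zero if $\tau>1/\mu(S)$.

Finally we describe the trimmed samples and their hulls.

**Corollary 1.** *Under the conditions of Theorem 1 or Theorem 3, let $u$ be the limit and let $k_n/N_n\to t>0$. Almost surely, the number of layers is $(\max u+o(1))N_n$, and*
$$\frac{\#\mathcal X_n^{(k_n)}}{n}\to\int_{\{u\ge t\}}f,\qquad \mu\Big(C_{r_n}\big(\mathcal X_n^{(k_n)}\big)\,\triangle\,\{u\ge t\}\Big)\to0 .$$

**Remark 4.** In the plane, $1/N_n\asymp r_n^{-1/3}n^{-2/3}$ and $n/N_n\asymp r_n^{-1/3}n^{1/3}$. So the rates found in [16] for the first hull are the exact orders of the average area and the average number of points per layer. We do not obtain a rate for $D_n/N_n-u$, nor the value of $\gamma$. Simulations in [5] suggest $\gamma(2)=4/3$.

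## 4 Proofs

### Proof of Theorem 1

We follow the scheme of Barles and Souganidis [1]. Proposition 1 is a comparison principle, Proposition 2 collects the probabilistic input, and Proposition 3 shows that the upper and lower limits of the depth are a subsolution and a supersolution. Until the last step, $n$ may be real and $f$ need not integrate to one.

The obstacle to comparison is that a subsolution gives information only where (2) holds. We overcome it by observing that inf-convolution enlarges the balls in (S1). At a contact point this leaves room for an unblocked ball of radius $r$.

**Proposition 1.** *If $u$ is a subsolution and $w$ is a supersolution, then $u\le w$.*

*Proof.* Otherwise $M=\sup(u-\lambda w)>0$ for some $\lambda>1$. Put
$$U(x)=\max_y\Big(u(y)-\frac{|x-y|^2}{2\delta}\Big),\qquad W(x)=\min_y\Big(\lambda w(y)+\frac{|x-y|^2}{2\delta}\Big).$$
The optimal points $y$ lie within $\rho=C\sqrt\delta$ of $x$. The function $U-W$ is bounded and semiconvex. It attains its maximum, which is at least $M$, at a point $x_0$ within $\rho$ of the compact set $\{u\ge M\}\subset\Omega$. Fix $\delta$ so small that $G=B(x_0,2\rho)\subset\Omega$ and
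$$\lambda^{d+1}\min_Gf^2>\max_Gf^2. \tag{4}$$

Apply the theorems of Alexandrov and Jensen [8, Theorem A.2 and the proof of Lemma A.3] to $U-W-|x-x_0|^2/k$. They give points $x_k\to x_0$, and quadratic polynomials $\chi_k$ with coefficients tending to zero, such that $U-W-\chi_k$ has a global maximum at $x_k$ and $U,W$ are twice differentiable there. At $x_k$,
$$-I/\delta\le\nabla^2U\le\nabla^2W+o(1)\le I/\delta+o(1).$$
Along a subsequence, both gradients converge to some $p$, and the Hessians of $U$ and $W$ converge to matrices $A\le A'$.

Let $y_k$ be optimal for $W(x_k)$. For all $\xi$,
$$\lambda w(y_k+\xi)-\lambda w(y_k)\ge W(x_k+\xi)-W(x_k).$$
So (S2) and homogeneity give
$$F(p,A')\ge\lambda^{d+1}\min_Gf^2. \tag{5}$$
In particular $p\neq0$.

We have $x_k-y_k=\delta\nabla W(x_k)$. By (S1) and (T), $w\le w(y_k)$ on $B(a_k,r)$, where $a_k=y_k-r(x_k-y_k)/|x_k-y_k|$. Hence
$$W(x)\le\lambda w(y_k)+\frac{(|x-a_k|-r)_+^2}{2\delta}$$
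for all $x$, with equality at $x_k$. Therefore $U-\phi_k$ has a global maximum at $x_k$, where
$$\phi_k(x)=\frac{(|x-a_k|-r)_+^2}{2\delta}+\chi_k(x).$$
Write $p_k=\nabla\phi_k(x_k)=\nabla U(x_k)$ and $e_k=p_k/|p_k|$. We claim that for large $k$,
$$\phi_k<\phi_k(x_k)\quad\text{on }B(x_k-re_k,r)\setminus\{x_k\}. \tag{6}$$

The functions $\phi_k$ converge locally uniformly, and in $C^2$ near $x_0$, to $\phi=(|\cdot-a|-r)_+^2/(2\delta)$, where $a=x_0-(r+\delta|p|)p/|p|$. The Hessian of $\phi$ at $x_0$ has eigenvalue $1/\delta$ along $p$ and $|p|/(r+\delta|p|)$ on $p^\perp$. Choose $\kappa$ strictly between the latter number and $|p|/r$. If $x_k+\xi$ lies in the ball in (6), then $t=-\langle\xi,e_k\rangle\ge|\xi|^2/(2r)$. For $\xi\ne0$ in a fixed small neighbourhood of $0$ and large $k$,
$$\phi_k(x_k+\xi)-\phi_k(x_k)\le-|p_k|t+\frac{t^2}{2\delta}+\frac{\kappa|\xi|^2}{2}\le-t\Big(|p_k|-\kappa r-\frac t{2\delta}\Big)<0 .$$
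For the remaining $\xi$, (6) follows from uniform convergence, because the limit ball with $x_0$ removed lies in $\mathring B(a,r+\delta|p|)$. This proves the claim.

It follows that (6) also holds for $U$. If $y_k'$ is optimal for $U(x_k)$, then for all $\xi$
$$u(y_k'+\xi)-u(y_k')\le U(x_k+\xi)-U(x_k).$$
So (2) holds at $y_k'$, and the subsolution property gives $F(p,A)\le\max_Gf^2$. Since $F(p,A)\ge F(p,A')$, this contradicts (4) and (5). ∎

To compare balls with half-spaces we use shears, as in Section 1.7 of [5]. Given a point $z$, a unit vector $e$ and $c>0$, let $P$ be the orthogonal projection on $e^\perp$, and put
$$\Psi(x)=x+\tfrac c2|P(x-z)|^2e .$$
This is a volume-preserving diffeomorphism, and $\Psi(x+\xi)-\Psi(x)=\Psi'(x)(\xi+\frac c2|P\xi|^2e)$. So the preimages of the open half-spaces with $\Psi(x)$ on their boundary are the sets
$$\mathcal H(x,g)=\big\{x+\xi:\ \langle g,\xi\rangle+\tfrac c2\langle g,e\rangle|P\xi|^2<0\big\},\qquad|g|=1. \tag{7}$$
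These will be compared with the balls
$$\mathring B(x-sg,s)=\big\{x+\xi:\ \langle g,\xi\rangle+|\xi|^2/(2s)<0\big\}. \tag{8}$$

A *patch* consists of a shear $\Psi$, an open ellipsoid $E$, a number $b>0$ and a closed ball $G\subset\Omega\cap\Psi^{-1}(E)$, such that either $b>\max_Gf$ (an *upper* patch) or $b<\min_Gf$ (a *lower* patch). Its *profile* is $V=r^{\beta-1}v_{E,b}\circ\Psi$.

**Proposition 2.** *Let $X$ be a Poisson process of intensity $nf$, peeled with radius $r_n$. Each of the following holds w.o.p., for fixed values of its parameters.*

*(i) A given ball $G\subset\Omega$ contains at least $\frac n2\int_Gf$ points of $X$.*

*(ii) Every layer has at most $Cn^{1-\beta}$ points.*

*(iii) Given $t>0$, the depth is at most $C(nt)^\beta$ within distance $t$ of $\partial S$. Here $C$ does not depend on $t$.*

*(iv) Given a patch and $\varepsilon>0$, there is a finite set $Y$ with*
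$$\sup_{\mathbb R^d}\big|h(\Psi(\cdot);\Psi(Y))/N_n-V\big|\le\varepsilon,$$
*such that $X\cap G\subset Y$ for an upper patch and $Y\cap G\subset X$ for a lower patch.*

*Proof.* Part (i) is a Poisson tail bound. For (iv), couple $X$ monotonically on $G$ with a Poisson process $Y$ of intensity $nb$ on $\Psi^{-1}(E)$, and apply (3) to $\Psi(Y)$.

(ii) Take a finite $r/4$-net of the closed $\alpha$-neighbourhood of $S$. Each point of a layer lies on the boundary of an open $r_n$-ball that misses the layer. For large $n$ this ball contains $\mathring B(a,r/4)$ for some point $a$ of the net. Assign the point of the layer to $a$.

The inversion $x\mapsto a+(x-a)/|x-a|^2$ maps the complement of each such ball, together with $\infty$, onto a closed ball in $B(a,4/r)$. The points assigned to $a$ are therefore mapped to the boundary of a convex set, the intersection of these closed balls. The image of $X\setminus\mathring B(a,r/4)$ is a Poisson process of intensity at most $Cn$.

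Apply Bronshtein's theorem with $\varepsilon=n^{-\beta}$ and take the $\varepsilon$-neighbourhoods of the boundaries of the sets in the net. This gives $\exp(Cn^{1-\beta})$ fixed shells, each of volume at most $Cn^{-\beta}$, such that the boundary of every convex subset of $B(a,4/r)$ lies in one of them. By the Poisson tail bound, for large $C'$, w.o.p. no shell contains more than $C'n^{1-\beta}$ image points. Sum over $a$.

(iii) By Lemma 1(c) and scaling we may take $r_n=\alpha=1$. Every point of $\partial S$ lies on the boundary of an open unit ball missing $S$. So the $t$-neighbourhood of $\partial S$ is covered by finitely many balls $B(a,1+2t)$ with $\mathring B(a,1)\cap S=\emptyset$. Consider one of them, with $a=0$.

Suppose that $x_0\in B(0,1+2t)$ has depth at least $\ell$. We construct $x_1,\dots,x_\ell\in X$, with $x_i$ of depth at least $\ell-i$. Write $x_i=(1+t_i)\nu_i$ with $|\nu_i|=1$. Note that $t_i\ge0$, and $t_i>0$ for $i<\ell$. By Lemma 1(a) we can choose $x_{i+1}\in\mathring B(t_i\nu_i,1)$, which means
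$$(1+t_{i+1}-t_i)^2+t_i(1+t_{i+1})|\nu_{i+1}-\nu_i|^2<1 .$$
Hence $t_{i+1}<t_i$ and $|\nu_{i+1}-\nu_i|^2<2(1-t_{i+1}/t_i)$. Integrate in polar coordinates, using $t_1$ and the ratios $t_{i+1}/t_i$ as radial variables. The expected number of such chains is at most
$$(Cnt)^\ell\prod_{j=0}^{\ell-2}\int_0^1s^j(1-s)^{(d-1)/2}\,ds\le\big(C'nt\,\ell^{-(d+1)/2}\big)^\ell .$$
This is at most $2^{-\ell}$ for $\ell=\lceil(2C'nt)^\beta\rceil$. ∎

Restrict the parameters in Proposition 2 to countable dense sets, so that its conclusions form a countable list of conditions. Call a deterministic sequence of finite sets $X_n\subset S$, indexed by values $n\to\infty$, *regular* if each condition in the list holds eventually.

For a regular sequence, a diagonal argument extends (iv) to every patch, in the following form. There are shears $\Psi_n$, whose parameters converge to those of $\Psi$, and finite sets $Y_n$ satisfying the inclusion in (iv), such that
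$$H_n=h(\Psi_n(\cdot);\Psi_n(Y_n))\quad\text{satisfies}\quad H_n/N_n\to V\ \text{ uniformly}. \tag{9}$$
We write $\mathcal H_n$ for the sets (7) associated with $\Psi_n$.

Put $u_n=D_{r_n}(\cdot\,;X_n)/N_n$ and
$$\overline u(x)=\limsup_{n\to\infty,\ y\to x}u_n(y),\qquad\underline u(x)=\liminf_{n\to\infty,\ y\to x}u_n(y).$$
The next proof replaces a smooth test function by a relabelled convex peeling depth. It is a version of the perturbed test function method of Evans [11].

**Proposition 3.** *For a regular sequence, $\overline u$ is a subsolution and $\underline u$ is a supersolution.*

*Proof.* By $\alpha$-convexity, $u_n=0$ off $S$. By (iii), both limits are bounded and vanish off $\Omega$. Passing to the limit in Lemma 1(b) gives (S1) for $\underline u$. We pass to subsequences freely below.

*Step 1: matching a test function.* Let $z\in\Omega$ and $\nabla\phi(z)=|p|e\ne0$, with curvature form $K$. Let $0<|\eta|<1$ and $b>0$, and suppose that $Q=K+(1+2\eta)I/r$ is positive definite.

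Take the shear with parameters $z$, $e$ and $c=(1+\eta)/r$. Choose $E\ni z$ so that the level set of $v_{E,b}$ through $z$ has inner normal $e$ and second fundamental form $Q$ there. The profile $V$ then has curvature form $Q-cI=K+\eta I/r$ at $z$, and
$$\nabla V(z)=qe,\qquad q^{d+1}\det\big((1+2\eta)I+rK\big)=b^2. \tag{10}$$
Put $\psi=\theta\circ V$, where
$$\theta(s)=\phi(z)+\frac{|p|}q\big(s-V(z)\big)-\Lambda\eta\big(s-V(z)\big)^2 .$$
Then $\psi$ and $\phi$ agree to first order at $z$. For large $\Lambda$, the Hessian of $\phi-\psi$ at $z$ is definite, with the sign of $\eta$.

*Step 2: the subsolution property.* Suppose that $\overline u-\phi$ has a local maximum at $z\in\Omega$, that (2) holds, and that $F[\phi](z)>f(z)^2$. Then $I+rK>0$. Take $\eta<0$ near $0$, and $b>f(z)$ near $f(z)$, so that $q<|p|$ in (10).

For a small ball $G$ centred at $z$ we obtain an upper patch. Moreover $\overline u-\psi$ has a strict maximum over $G$ at $z$, and $\theta'>1$ near $V(G)$. Let $\psi_n=\theta(H_n/N_n)$. Let $x_n$ maximize $u_n-\psi_n$ over $G$; this function takes finitely many values. By (9), along a subsequence $x_n\to z$ and $u_n(x_n)\to\overline u(z)$. By (2), $\overline u(z)>0$.

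Property (b) of convex peeling gives unit vectors $g_n$ such that $H_n\le H_n(x_n)$ on $\mathcal H_n(x_n,g_n)$, and $H_n\le H_n(x_n)-1$ at the points of $Y_n$ in this set. If $g_n\to g$, then $V\le V(z)$ on $\mathcal H(z,g)$, which forces $g=e$.

Since $c<1/r$, (7) and (8) show that $B_n=\mathring B(x_n-r_ng_n,r_n)\subset\mathcal H_n(x_n,g_n)$ for large $n$. By Lemma 1(a) there is $y_n\in X_n\cap B_n$ with
$$u_n(y_n)\ge u_n(x_n)-1/N_n .$$
Any limit point $y$ of $y_n$ lies in $B(z-re,r)$ and has $\overline u(y)\ge\overline u(z)$. By (2), $y=z$. So eventually $y_n\in X_n\cap G\subset Y_n$, and $H_n(y_n)\le H_n(x_n)-1$. As $\theta'>1$,
$$\psi_n(y_n)<\psi_n(x_n)-1/N_n .$$
The last two displays contradict the maximality of $x_n$.

*Step 3: property (S2) for nonzero gradients.* Suppose that $\underline u-\phi$ has a local minimum at $z\in\Omega$, with $p\ne0$ and $F[\phi](z)<f(z)^2$. By (S1) and (T), $I+rK\ge0$. Take $\eta>0$ near $0$, and $b<f(z)$ near $f(z)$, so that $q>|p|$.

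For a small ball $G$ centred at $z$ we obtain a lower patch. Moreover $\underline u-\psi$ has a strict minimum over $G$ at $z$, and $0<\theta'<1$ near $V(G)$. With $\psi_n$ as before, let $x_n$ minimize $u_n-\psi_n$ over $G$. Along a subsequence $x_n\to z$ and $u_n(x_n)\to\underline u(z)$.

Let $B_n=\mathring B(a_n,r_n)$ be the ball of Lemma 1(b) at $x_n$. On any limit of these balls $\underline u\le\underline u(z)$, so $a_n\to z-re$ by (T). Thus $s_n=|x_n-a_n|\to r$ and $g_n=(x_n-a_n)/s_n\to e$.

Since $V(z)>0$, property (a) of convex peeling gives $y_n\in Y_n\cap\mathcal H_n(x_n,g_n)$ with $H_n(y_n)\ge H_n(x_n)-1$. By (9) the $y_n$ are bounded. For a limit point $y$, the point $\Psi(y)$ lies both in the ellipsoid $\{v_{E,b}\ge v_{E,b}(z)\}$ and in its closed exterior tangent half-space at $z$. So $y=z$, and eventually $y_n\in Y_n\cap G\subset X_n$.

We claim that $y_n\in B_n$ for large $n$. Write $\xi_n=y_n-x_n$, which is nonzero and tends to $0$, and suppose that $\xi_n/|\xi_n|\to\nu$. By (7), $\langle e,\nu\rangle\le0$.

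- If $\langle e,\nu\rangle<0$, then $\langle g_n,\xi_n\rangle/|\xi_n|^2\to-\infty$.
- If $\langle e,\nu\rangle=0$, then (7) gives $\limsup\langle g_n,\xi_n\rangle/|\xi_n|^2\le-c/2<-1/(2r)$.

In both cases (8) gives $y_n\in\mathring B(a_n,s_n)\subset B_n$, as claimed.

Consequently $u_n(y_n)\le u_n(x_n)-1/N_n$. On the other hand $\psi_n(y_n)>\psi_n(x_n)-1/N_n$, because $0<\theta'<1$. This contradicts the minimality of $x_n$.

*Step 4: zero gradients do not occur.* Suppose that $\underline u-\phi$ has a local minimum at $z\in\Omega$ with $\nabla\phi(z)=0$. For some $\Lambda>0$, the function $\underline u+\Lambda|\cdot-z|^2$ has a strict minimum at $z$ over a small closed ball.

Let $x_\zeta$ minimize $\underline u+\Lambda|\cdot-\zeta|^2$ over that ball. Then $x_\zeta\to z$ as $\zeta\to z$. If $x_\zeta\ne\zeta$, Step 3 gives $F(2\Lambda(\zeta-x_\zeta),-2\Lambda I)\ge f(x_\zeta)^2$, which is impossible for $\zeta$ near $z$. Therefore $\underline u(x)\ge\underline u(\zeta)-\Lambda|x-\zeta|^2$ for all $x,\zeta$ near $z$. So $\underline u$ is constant on a neighbourhood $O\subset\Omega$ of $z$.

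Along a subsequence take $x_n\to z$ with $u_n(x_n)\to\underline u(z)$, and let the closed balls of Lemma 1(b) at $x_n$ converge to $B\ni z$. Choose a closed ball $G'$ from the countable list in the interior of $B\cap O$. Then $\max_{G'}u_n\le u_n(x_n)$ eventually, and $\liminf\min_{G'}u_n\ge\underline u(z)$. So $X_n\cap G'$ meets only $o(n^\beta)$ layers. By (ii) it has $o(n)$ points, contradicting (i). ∎

We can now finish the proof of Theorem 1. Regular sequences exist by Proposition 2. For any of them, Propositions 1 and 3 give $\overline u\le\underline u$. Hence $u_n$ converges uniformly to a solution $u$. By Proposition 1, $u$ is the only solution and the smallest supersolution.

For every $\varepsilon>0$ there is $j$ such that, for $n\ge j$, the first $j$ conditions of the list imply $\sup|u_n-u|\le\varepsilon$. Otherwise we could build a regular sequence that does not converge to $u$. By Proposition 2, this proves the theorem for Poisson input.

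To pass to $\mathcal X_n$, let $\Xi$ be a unit Poisson process on $\mathbb R^d\times(0,\infty)$, and put
$$\mathcal P(g)=\{x:(x,s)\in\Xi\text{ for some } s\le ng(x)\}.$$
Listing the points of $\Xi$ with $f(x)>0$ in increasing order of $s/f(x)$ realizes the sample. For every $\varepsilon\in(0,1)$,
$$\mathcal P((1-\varepsilon)f)\subset\mathcal X_n\subset\mathcal P((1+\varepsilon)f)\quad\text{w.o.p.} \tag{11}$$
By homogeneity, the solutions for $(1\pm\varepsilon)f$ are $(1\pm\varepsilon)^\beta u$. Lemma 1(c) and the Borel–Cantelli lemma complete the proof. ∎

### Proof of Theorem 2

Let $r=\alpha=1$. For $b<1$ close to $1$, let
$$S=B(0,1/5)\setminus\big(\mathring B((0,b),1)\cup\mathring B((0,-b),1)\big).$$
This set is $1$-convex, has nonempty interior and misses the line $\{x_1=0\}$. By uniqueness, $u$ is symmetric about that line. By (S2), $u>0$ on $\Omega$. We show that each half of $S$ prevents the tip of the other from being rounded.

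For $0<t\le\max u$, let $x(t)$ be a point of $A_t=\{u\ge t,\ x_1>0\}$ with least first coordinate. We claim that
$$A_t\subset x(t)+\{\xi:|\xi_2|\le\xi_1\}. \tag{12}$$
For small $s>0$ we have $u<t$ at $x(t)+s(-1,\pm1)$. Apply (S1) there and let $s\to0$. For each sign we obtain an open disc $\mathring B(x(t)+\nu,1)$ missing $\{u\ge t\}$, with $|\nu|=1$ and $\pm\nu_2\ge\nu_1$. It misses the mirror image of $x(t)$, so $\nu_1\ge-1/5$. Hence $\pm\nu_2\ge1/\sqrt2$.

If $x(t)+\xi\in A_t$ and $\pm\xi_2>\xi_1$, then $\xi_1\ge0$ and $|\xi_2|\le2/5$. So $\langle\xi,\nu\rangle>|\xi_2|/2>|\xi|^2/2$, and $x(t)+\xi$ lies in the disc. This is a contradiction, and (12) follows. Since the sets $A_t$ are nested, (12) gives
$$|x_2(t)-x_2(t')|\le|x_1(t)-x_1(t')|. \tag{13}$$

For small $\varepsilon>0$, the function $u-\varepsilon x_1$ has a positive maximum over $\{x_1\ge0\}$, at a point $z\in\Omega$. Necessarily $z=x(u(z))$. For small $\xi$ put $t=u(z+\xi)$ and $\sigma=x_1(t)-z_1$. Then $\sigma\le\xi_1$, and maximality gives $t\le u(z)+\varepsilon\sigma$. By (12) and (13),
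$$\xi_1-\sigma\ge|\xi_2|-|\sigma| .$$
If $|\xi_2|>2|\xi_1|$, this forces $\sigma\le(\xi_1-|\xi_2|)/2\le\xi_1-|\xi_2|/4$. Consequently, for every $\Lambda>0$ and all small $\xi$,
$$u(z+\xi)\le u(z)+\varepsilon\big(\xi_1+4\Lambda\xi_1^2-\Lambda\xi_2^2\big).$$
The right side touches $u$ from above at $z$, where it has $F=\varepsilon^3(1+2\Lambda)$. This exceeds $f(z)^2$ for large $\Lambda$. ∎

### Proof of Theorem 3

Put $m=nr_n^d$. Then $\log n=O(m)$ and $r_nN_n=\gamma m^\beta$. After a dilation by $1/r_n$, the radius is $1$ and the intensity is of order $m$. We apply the Poisson form of Theorem 1 in boxes of this scale, and show in Lemma 2 that no path meets many boxes where it fails. Lemma 3 locates the empty balls from which the peeling starts.

We first record two barriers for $r=1$ and $f=1$. The function
$$v_R(x)=\int_{\min(|x|,R)}^R(1+1/s)^{\beta-1}\,ds$$
satisfies $F=1$ for $0<|x|<R$ and has zero gradient at $0$. So it is a subsolution for any support containing $B(0,R)$. The function
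$$(1-1/R)^{\beta-1}\min\{(|x|-R)_+,\,6R\}$$
is a supersolution for the annulus $\{R\le|x|\le7R\}$.

Fix $\varepsilon\in(0,1)$. Choose $R>4\sqrt d$ so large that $v_R>(1-\varepsilon)(R+\sqrt d)$ on $B(0,\sqrt d)$ and
$$v_{3R}(0)>2R,\qquad(1-1/R)^{\beta-1}<1+\varepsilon,\qquad R<(1+\varepsilon)(R-\sqrt d).$$
By Proposition 1, the solution for $B(0,R)$ is at least $v_R$. The solution for the annulus is less than $(1+\varepsilon)R$ on $B(0,2R)$, and greater than $2R$ on $\partial B(0,4R)$.

Extend $f|_S$ to a continuous, compactly supported $\tilde f\ge0$. Call the points of $r_n\mathbb Z^d$ *sites*. For a site $z$ put
$$b^\pm_z=\tilde f(z)\pm2\varepsilon,\qquad J_z=(1+\varepsilon)R\,r_nN_n(b_z^+)^\beta .$$
The site is *good* if the following two conditions hold, and *bad* otherwise.

- **(G1)** If $b_z^-\ge\varepsilon$, the depth for $\mathcal P(b_z^-)\cap B(z,Rr_n)$ is at least $w_z=(1-\varepsilon)(R+\sqrt d)\,r_nN_n(b_z^-)^\beta$ on $B(z,\sqrt d\,r_n)$.
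- **(G2)** The depth for $\mathcal P(b_z^+)\cap\{Rr_n\le|x-z|\le7Rr_n\}$ is at most $J_z-1$ on $B(z,2Rr_n)$, and exceeds $J_z$ on $\partial B(z,4Rr_n)$.

By scaling and the Poisson form of Theorem 1, every site is bad with probability at most $q_n$, where $q_n=O(m^{-p})$ for all $p$. The state of $z$ depends only on the part of $\Xi$ above $B(z,7Rr_n)$.

By (11), almost surely for large $n$, we have $\mathcal X_n\cap B(z,7Rr_n)\subset\mathcal P(b_z^+)$ for all sites. Likewise $\mathcal P(b_z^-)\cap B(z,Rr_n)\subset\mathcal X_n$ whenever $B(z,Rr_n)\subset S$.

A *chain* is a sequence of distinct sites with steps of length at most $2Rr_n$. The following count is of the kind used for greedy lattice animals [7].

**Lemma 2.** *Fix a bounded set. W.o.p., for all $\ell$, every chain of $\ell$ sites in this set has fewer than $(\ell+1/r_n)/m$ bad sites.*

*Proof.* Suppose that a chain has $k\ge(\ell+1/r_n)/m$ bad sites. Then $\ell\le km$ and $k\ge k_0=\max\{1,1/(r_nm)\}$. List the bad sites in order. There are $O(n)$ choices for the first. The successive differences, in lattice units, form an integer vector with fewer than $dk$ coordinates and $\ell^1$-norm at most $Ckm$. So there are at most $Cn(Cm)^{dk}$ possible lists.

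Each list contains at least $k/C$ sites with independent states. For any $p>0$ and large $n$, the probability of failure is therefore at most
$$\sum_{k\ge k_0}Cn(Cm)^{dk}q_n^{k/C}\le Cn\,m^{-pk_0}.$$
It remains to note that $k_0\log m\ge(\log n)/(2d+2)$ for large $n$. This is clear if $m\ge n^{1/(2d+2)}$. Otherwise $k_0\ge n^{1/d}m^{-(d+1)/d}\ge n^{1/(2d)}$. ∎

The next lemma is a standard fact about maximal spacings, compare [13]. We include the proof.

**Lemma 3.** *Each of the following holds almost surely for large $n$.*

*(i) Given a compact $G\subset\Omega_\tau$, every open $r_n$-ball whose closure meets $G$ contains a sample point.*

*(ii) Given $y\in\Omega$ with $f(y)<\tau$, a given neighbourhood of $y$ contains an open $r_n$-ball with no sample point.*

*Proof.* (i) Choose $\tau<\tau_1<\tau_2<\min_Gf$, and define $s_n$ by $\omega_ds_n^d=\log n/(\tau_1n)$. Then $s_n\le r_n$ eventually. Let $n_j=\lfloor(1+\eta)^j\rfloor$. If (i) fails for some $n\in[n_j,n_{j+1}]$, then $\mathcal X_{n_j}$ misses one of $O(n_j)$ fixed balls of radius $(1-\eta)s_{n_{j+1}}$ contained in $\{f>\tau_2\}$. This has probability at most $n_j^{1-\vartheta+o(1)}$, where $\vartheta=(1-\eta)^d\tau_2/((1+\eta)\tau_1)$. For small $\eta$ we have $\vartheta>1$, and the bound is summable in $j$.

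(ii) Choose $f(y)<\tau'<\tau$. By (11), w.o.p. $\mathcal X_n\subset\mathcal P(\tau')$ on a small neighbourhood of $y$. This neighbourhood contains $n^{1-o(1)}$ disjoint $r_n$-balls. They miss $\mathcal P(\tau')$ independently, each with probability $n^{-\tau'/\tau+o(1)}$. So w.o.p. one of them does. ∎

*The lower bound.* Fix $\eta>0$ and let $G_\eta=\{x:\operatorname{dist}(x,\Omega_\tau^c)\ge\eta\}$. Off $G_\eta$ we have $u_\tau\le C\eta$, so it suffices to consider $x_0\in G_\eta$. Take $\varepsilon$ with $f\ge4\varepsilon$ on $G_{\eta/2}$.

Given $x_i\in G_\eta$, let $z_i$ be a nearest site, and let $x_{i+1}$ minimize $D_n$ over $B(z_i,Rr_n)$. The ball of Lemma 1(b) at $x_i$ lies in $B(z_i,Rr_n)$, and it contains a sample point by Lemma 3(i). So $D_n(x_{i+1})<D_n(x_i)$. Hence there is a first $\ell$ with $x_\ell\notin G_\eta$. The sites $z_0,\dots,z_{\ell-1}$ are distinct, since the corresponding minima are, and they form a chain.

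If $z_i$ is good, Lemma 1(c), (d) and (G1) give $D_n(x_i)-D_n(x_{i+1})\ge w_{z_i}$. All the $w_{z_i}$ are of order $r_nN_n$. By Lemma 2, their sum over the bad sites is at most $(C/m)(\sum_iw_{z_i}+N_n)$.

Let $\Gamma$ be the polygon through $x_0,\dots,x_\ell$. Its sides have length at most $(R+\sqrt d)r_n$, and it lies in $G_{\eta/2}$. So, uniformly in $x_0$,
$$\frac{D_n(x_0)}{N_n}\ge(1-\varepsilon-o(1))\int_\Gamma(f-3\varepsilon)^\beta\,ds-o(1).$$
Also $\int_\Gamma f^\beta ds\ge u_\tau(x_0)-C\eta$, and $(f-3\varepsilon)/f\to1$ uniformly on $G_{\eta/2}$ as $\varepsilon\to0$. Let $\varepsilon\to0$ and then $\eta\to0$, along sequences. We obtain $\liminf_n\inf_x(D_n/N_n-u_\tau)\ge0$ almost surely.

*The upper bound.* For a site $z$, let $T(z)$ be the least $k$ such that $\mathring B(z,Rr_n)$ misses $\mathcal X_n^{(k)}$. Then $D_n\le T(z)$ on $B(z,Rr_n)$.

Since $\log n=O(m)$, almost surely for large $n$ every ball $B(z,3Rr_n)$ contains at most $Cm$ sample points. For sites with $|z'-z|\le Rr_n$ we then have
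$$T(z')\le T(z)+\begin{cases}J_z&\text{if $z$ is good},\\ Cm&\text{in all cases}.\end{cases} \tag{14}$$
The first bound follows from (G2) and Lemma 1(e), applied to $\mathcal X_n^{(T(z))}$ in $B(z,4Rr_n)$. The second is Lemma 1(f).

Let $Z=S^c\cup\{x\in\Omega:f(x)<\tau\}$. By the hypothesis on $\tau$, the closure of this open set is $\Omega_\tau^c$. The depth vanishes outside the convex hull of $S$. Fix $\eta>0$. By compactness there are a finite set $Z_0\subset Z$ and a number $L$ with the following property: every $x$ in the convex hull is reached from some $y\in Z_0$ by a polygon $\Gamma$ with at most $L$ sides, length at most $L$, and
$$\int_\Gamma\tilde f^\beta\,ds\le u_\tau(x)+\eta .$$

If $y\notin S$, then $T=0$ at the site nearest to $y$, for large $n$. Otherwise $\tau>0$, and Lemma 3(ii) gives an empty $r_n$-ball with centre within $\eta$ of $y$. In that case we add to $\Gamma$ the segment from this centre to $y$. By Lemma 1(f), at the site nearest to the centre $T\le Cm=O(\log n)=o(N_n)$.

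On each side of $\Gamma$ mark points at spacing $(R-\sqrt d)r_n$, starting from its initial vertex, and round them to the nearest sites. Consecutive sites are at most $Rr_n$ apart, and the last is within $Rr_n$ of $x$. Each side gives a chain of $O(1/r_n)$ sites. By Lemma 2 there are $O(1/(r_nm))$ bad sites in all. Their total cost in (14) is $O(1/r_n)=o(N_n)$. Summing (14) gives, uniformly in $x$,
$$\frac{D_n(x)}{N_n}\le(1+\varepsilon)^2\int_\Gamma(\tilde f+2\varepsilon)^\beta\,ds+o(1).$$
Let $\varepsilon\to0$ and then $\eta\to0$. We obtain $\limsup_n\sup_x(D_n/N_n-u_\tau)\le0$ almost surely, which completes the proof. ∎

### Proof of Corollary 1

The number of layers is $1+\max_{\mathcal X_n}D_n$, and the sample becomes dense in $\Omega$. This gives the first claim.

If the complement of a closed set is a union of balls of a fixed radius, the boundary of the set has no points of density and is therefore null. So $C_{r_n}(\mathcal X_n^{(k_n)})$ agrees with $\{D_n>k_n\}$ up to a null set. The other two claims now follow from uniform convergence and the law of large numbers, once we know that $\mu\{u=t\}=0$.

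In Theorem 1, (S2) excludes local minima in $\Omega$. Hence $\{u=t\}\subset\partial\{u\ge t\}$, which is null by (S1). In Theorem 3, $u_\tau$ is Lipschitz and $|\nabla u_\tau|=f^\beta>0$ almost everywhere in $\Omega_\tau$, so its positive level sets are null. ∎
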